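# Semidefinite Inner Approximations of Completely Positive Reformulations: Counting Binary Points, and Tight Guarantees for Max-Cut and Box-Constrained Programs

Claude

*Autonomous unpublished manuscript*

**Abstract**

Replacing the completely positive cone by a smaller cone in Burer's reformulation of a mixed binary quadratic program gives a bound on its optimal value. Yıldırım showed that, for cones generated by rank one matrices, this amounts to sampling feasible points. We study all inner approximations that have a semidefinite lift of size $s$ and do not depend on the objective function. We prove that at most $O(s^{25})$ assignments of 0/1 values to the binary variables occur in the feasible region of such an approximation, whatever the dimension. Consequently, for every nonempty $S\subseteq\{0,1\}^n$, the semidefinite extension complexity of $\operatorname{conv}\{xx^T:x\in S\}$ lies between $\Omega(|S|^{1/25})$ and $|S|$.

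We also determine the best worst-case guarantees for two problem classes, for all $n\ge2$ and $s\ge5n$. Let $\lambda=\ln(2+n/\ln(s+1))$. The best approximation ratio for Max-Cut on $n$ vertices is $1/2+\Theta(1/\lambda)$. The best error for box-constrained quadratic programs in $n$ variables, relative to the range of the objective, is $1-\Theta(1/\lambda)$. The impossibility half of these two results uses a recent rank bound of Pelleriti and Pokutta.

**Key words:** Completely positive cone, inner approximations, semidefinite extension complexity, binary quadratic optimization, maximum cut.

**AMS Subject Classifications:** 90C20, 90C22, 90C27, 68Q17.

## 1 Introduction

Let $\mathcal{CP}^n$ denote the cone of completely positive matrices, that is, sums of matrices $uu^T$ with $u\in\mathbb R^n_+$. Burer [8] proved that minimizing a quadratic function under linear and binary constraints is equivalent to minimizing a linear function over an affine section $\mathcal F$ of $\mathcal{CP}^{n+1}$. The difficulty then lies in the cone, which has no semidefinite representation from order five on [5]. One remedy is to substitute a tractable cone $\mathcal I\subseteq\mathcal{CP}^{n+1}$. Polyhedral [7, 25], second-order cone [15], and semidefinite [18] choices have been proposed.

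Yıldırım [26] showed that $\mathcal I$ meets $\mathcal F$ only if one of its generating rays does. He deduced that a cone generated by $s$ rank one matrices just evaluates the objective function at no more than $s$ feasible points. This argument puts no numerical limit on a cone described by semidefinite constraints and auxiliary variables, since such a cone can have infinitely many extreme rays. He also proposed the study of problem-specific inner approximations with provable guarantees.

In this paper, we consider every closed convex cone $\mathcal I\subseteq\mathcal{CP}^{n+1}$ with a semidefinite lift of size $s$. The cone may be tailored to the constraints, but it is fixed before the objective function is given; otherwise one optimal ray would suffice. We obtain three results.

First, suppose that equations $Wx=w$ with integer coefficients are imposed on the binary variables. The approximation is then feasible for a number of right-hand sides $w$ that is polynomial in $s$ and $\sum_{ij}|W_{ij}|$ (Theorem 3.1).

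Second, at most $O(s^{25})$ assignments of 0/1 values to the binary variables occur in $\mathcal F\cap\mathcal I$ (Theorem 3.2). For the exact solution of pure binary programs with a unique minimizer, semidefinite inner approximations are therefore at most polynomially more efficient than sampling (Corollary 3.1). Moreover, for *every* nonempty $S\subseteq\{0,1\}^n$, listing the vertices of $\operatorname{conv}\{xx^T:x\in S\}$ is an optimal semidefinite formulation up to a fixed polynomial (Corollary 3.2).

Third, we find the best guarantees for Max-Cut and box-constrained quadratic programs for all $s\ge5n$, up to constant factors in the gain over the trivial guarantee (Theorem 4.1). In particular, an inner approximation needs size $2^{\Omega(n)}$ to achieve any fixed ratio above $1/2$ for Max-Cut, or any fixed relative error below $1$ on the box. In contrast, rounding an outer relaxation of size $O(n)$ achieves the ratio $0.878$ [13] and the relative error $4/7$ [24].

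The closest earlier work concerns extension complexity. Superpolynomial bounds for the full correlation polytope, where $S=\{0,1\}^n$, are due to Fiorini et al. [11] for linear lifts and to Lee, Raghavendra, and Steurer [19] for semidefinite lifts. Recent preprints give exponential or nearly exponential semidefinite bounds for matching [22], constraint satisfaction [16, 23], and stable set polytopes [23]. These results concern particular families. Combined with the Sauer–Shelah lemma, the last of them bounds the count in Theorem 3.2 by $n^{O(\log s)}$. Our bound is polynomial in $s$ and independent of $n$, and its proof uses none of these results.

For the third result, the relevant precedent is the $\Theta(\log n)$ gap of the basic semidefinite relaxation for quadratic forms with zero diagonal [1, 9, 20]. We extend it to a tight trade-off between size and gap over all semidefinite formulations (Corollary 4.1).

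Section 2 recalls the reformulation and a factorization result. Section 3 treats feasibility and exactness, and Section 4 treats error bounds. Section 5 contains final remarks.

### 1.1 Notation

We write $\mathcal S^n_+$ for the cone of real positive semidefinite matrices of order $n$, and $\langle U,V\rangle=\operatorname{tr}(UV)$. The operator and Frobenius norms are $\|\cdot\|$ and $\|\cdot\|_F$. The symbols $\circ$, $\oplus$, and $\mathbf 1$ denote the entrywise product, the block diagonal sum, and the all-ones vector. The matrix $\operatorname{off}(X)$ is $X$ with its diagonal set to zero. We write $[u;v]$ for vertical concatenation and $[m]=\{1,\dots,m\}$. Matrices of order $n+1$ are indexed from zero. The letters $c$ and $C$ denote positive absolute constants that may change between occurrences.

A convex set has a *lift of size $s$* if it is an affine image of the intersection of $\mathcal S^s_+$ with an affine subspace. The least such $s\ge 1$ is its *semidefinite extension complexity*. Linear inequalities and multiple semidefinite constraints are covered by using diagonal blocks. An *inner approximation of size $s$* is a closed convex subcone of the completely positive cone that has a lift of size $s$.

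## 2 Burer's Reformulation and a Factorization Result

Consider the problem

$$\text{(BQP)}\qquad \min\{x^TQx+2q^Tx:\ Ax=b,\ x\ge0,\ x_j\in\{0,1\}\ (j\in B)\},$$

with feasible region $F\ne\emptyset$. As in [8], we assume that $Ax=b$ and $x\ge0$ imply $x_j\le1$ for $j\in B$. The reformulation minimizes $\langle Q,X\rangle+2q^Tx$ over

$$\mathcal F=\left\{Y=\begin{bmatrix}1&x^T\\x&X\end{bmatrix}\in\mathcal{CP}^{n+1}:\ Ax=b,\ \operatorname{diag}(AXA^T)=b\circ b,\ X_{jj}=x_j\ (j\in B)\right\}.$$

**Proposition 2.1 (Burer [8])** *A matrix $Y$ belongs to $\mathcal F$ if and only if it is a finite sum*

$$Y=\sum_k\alpha_k[1;x^k][1;x^k]^T+\sum_l[0;d^l][0;d^l]^T,\tag{1}$$

*where $\alpha_k>0$, $\sum_k\alpha_k=1$, $x^k\in F$, $d^l\ge0$, and $Ad^l=0$. Every such $d^l$ vanishes on $B$.*

If $\mathcal I$ is an inner approximation of size $s$, then $\mathcal F\cap\mathcal I$ is an affine section of $\mathcal I$, so it has a lift of size $s$.

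Conversely, let $\mathcal C\subseteq\mathcal F$ be nonempty and compact, with a lift of size $s$. Then $\operatorname{cone}(\mathcal C)$ is an inner approximation of size $s+1$, and it meets $\mathcal F$ exactly in $\mathcal C$. To see this, multiply the constant terms of the lift by a new nonnegative variable. When that variable is zero, one obtains recession directions of the lift, and these map to zero because $\mathcal C$ is bounded.

We use lifts through the following standard fact; see [14].

**Proposition 2.2** *Let $\mathcal C\neq\emptyset$ have a lift of size $s$. There are matrices $V_Y\in\mathcal S^{s+1}_+$, $Y\in\mathcal C$, such that every affine function $\varphi$ that is nonnegative on $\mathcal C$ has the form $\varphi(Y)=\langle U_\varphi,V_Y\rangle$ on $\mathcal C$, with $U_\varphi\in\mathcal S^{s+1}_+$.*

*Proof.* Write $\mathcal C=\pi(\mathcal A\cap\mathcal S^s_+)$, and fix a preimage $Z_Y$ of each $Y$. After restricting to the range of a feasible matrix of maximum rank, we may assume that $\mathcal A$ contains a positive definite matrix. Semidefinite duality gives $U\succeq0$ with $\varphi(\pi(Z))=\langle U,Z\rangle+\mu$ on $\mathcal A$, where $\mu=\inf_{\mathcal C}\varphi\ge0$. Take $U_\varphi=U\oplus\mu$ and $V_Y=Z_Y\oplus1$, padded with zeros if necessary. □

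## 3 Feasibility and Exactness

### 3.1 A Counting Result

For integer vectors $a,y$ and an integer $j$, we have

$$(a^Ty-j)(a^Ty-j-1)\ge0.\tag{2}$$

These are the inequalities of Boros and Hammer [6]. A subfamily with $a\in\{0,1\}^n$ underlies the bound in [19].

The idea of the next proof is to average the factors $V_y$ over the level sets of a random integer linear form. If there are many points $y$, the averages are close to a matrix trigonometric polynomial of low degree. A dimension count shows that this polynomial is nearly positive semidefinite at most points of a fine grid. On the other hand, the left side of (2) is negative when $a^Ty$ is replaced by $j+1/2$, which forces negative eigenvalues at many grid points. The tools are classical: a second moment estimate for character sums, and the comparison of a banded Toeplitz matrix with a circulant.

**Proposition 3.1** *Let $\Lambda$ be a positive integer, and let $S\subseteq\mathbb Z^m$ satisfy $\|y\|_1\le\Lambda$ for all $y\in S$. Let $V_y\in\mathcal S^r_+$ for $y\in S$. Suppose that the constant function $1$, and the left side of (2) for each $(a,j)\in\mathbb Z^m\times\mathbb Z$, can each be written on $S$ as $\langle U,V_y\rangle$ with $U\in\mathcal S^r_+$. Then*

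$$|S|\le Cr^8\Lambda^{17}.$$

*Proof.* Let $N=|S|\ge2$. Restrict all matrices to the range of the average of the $V_y$, and apply a congruence, so that this average is the identity. This does not increase $r$. The trace of each $U$ now equals the average over $S$ of the function it represents. The set $S'=\{y\in S:\operatorname{tr}V_y\le2r\}$ has at least $N/2$ elements.

Define

$$\ell=\lceil\log_2N\rceil,\qquad D=24\ell\Lambda,\qquad G=576rD^2,\qquad T=4\Lambda G,$$

$$\gamma=\frac1{4T^2},\qquad \eta=\frac\gamma{200},\qquad \varepsilon=\left(\frac{24Gr^2}N\right)^{1/2}.$$

It suffices to prove that $\varepsilon>\eta/(20D)$. Indeed, this gives

$$N\le Cr^2D^2G^5\Lambda^4\le Cr^7\Lambda^{16}\ell^{12},$$

and the assertion follows from $\ell^{12}\le CN^{1/17}$. Assume therefore that

$$\varepsilon\le\eta/(20D).\tag{3}$$

In particular, $1/N\le\varepsilon^2\le\varepsilon\le\gamma/2$.

*Step 1: choice of the linear form.* Put $\chi(t)=\exp(2\pi\sqrt{-1}\,t)$ and $M=T/D$, which is an integer. Choose the entries of $a$ independently, each as a sum of $\ell$ independent uniform elements of $\{0,\dots,M-1\}$. Set $u_y=a^Ty/T$, so that $|u_y|\le\ell\Lambda/D=1/24$ for all $y\in S$. For $h\in\mathbb Z$, define

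$$P_h=\frac1{|S'|}\sum_{y\in S'}\chi(-hu_y)V_y,\qquad p_h=\frac1{|S'|}\sum_{y\in S'}\chi(-hu_y).$$

The matrix representing the function $1$ has trace one. Hence $|p_h|\le\|P_h\|_F$.

Let $D<|h|\le G$, and let $y,y'\in S'$ differ in coordinate $i$. The number $\omega=h(y_i-y_i')/T$ satisfies $1/M\le|\omega|\le1/2$. By independence,

$$|\mathbb E\,\chi(h(u_y-u_{y'}))|\le\left|\frac{\sin\pi M\omega}{M\sin\pi\omega}\right|^\ell\le(2M|\omega|)^{-\ell}\le\frac1N.$$

Since $0\le\langle V_y,V_{y'}\rangle\le4r^2$ on $S'$, expanding the square gives

$$\mathbb E\|P_h\|_F^2\le4r^2\left(\frac1{|S'|}+\frac1N\right)\le\frac{12r^2}N.$$

We can thus fix $a$ so that

$$\sum_{D<|h|\le G}\|P_h\|_F^2\le\varepsilon^2.\tag{4}$$

Define

$$P(t)=\sum_{|h|\le2D}P_h\chi(ht),\qquad p(t)=\sum_{|h|\le D}p_h\chi(ht),$$

and consider the grid $t_i=i/G+1/(2T)$, where $-G/2\le i<G/2$. The matrix $P(t)$ is real symmetric, and $p(t)$ is real. Call $i$ *bad* if $P(t_i)$ has an eigenvalue below $-\eta$.

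*Step 2: fewer than $4rD$ indices are bad.* Let $H$ be the Hermitian matrix with blocks

$$H_{hh'}=\frac1G\sum_iP(t_i)\chi(-(h-h')t_i),\qquad 0\le h,h'<G.$$

It is unitarily similar to $\bigoplus_iP(t_i)$. Let $H'$ be its principal submatrix with $h,h'<G-2D$. By orthogonality of the characters on the grid, the $(h,h')$ block of $H'$ is $P_{h-h'}$ if $|h-h'|\le2D$, and zero otherwise.

Let $H''$ be the matrix of the same order with blocks $P_{h-h'}$ for all $h,h'$. It is an average of matrices $zz^*\otimes V_y$ with $z_h=\chi(-hu_y)$, so it is positive semidefinite. By (4), $\|H'-H''\|_F^2\le G\varepsilon^2$. Therefore $H'$ has at most $G\varepsilon^2/\eta^2$ eigenvalues below $-\eta$. By Cauchy interlacing and (3), the number of bad indices is at most

$$2rD+\frac{G\varepsilon^2}{\eta^2}\le2rD+\frac{576}{400}r<4rD.$$

*Step 3: an evaluation formula.* Let $g=\sum_kg_k\chi(k\,\cdot)$ be a real trigonometric polynomial of degree at most $D$ with $|g|\le1$. Suppose that $|\langle U,V_y\rangle-g(u_y)|\le1/N$ on $S'$. We claim that

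$$|\langle U,P(t)\rangle-g(t)p(t)|\le\eta/2\qquad\text{for all }t.\tag{5}$$

For $|h|\le2D$, the number $\langle U,P_h\rangle$ is within $1/N$ of $\sum_kg_kp_{h-k}$. The $h$th coefficient of $gp$ is the same sum without the terms having $D<|h-k|\le3D$. Since $\sum_k|g_k|^2\le1$, the Cauchy–Schwarz inequality and (4) bound the omitted part by $\varepsilon$. The total error is at most $(4D+1)(1/N+\varepsilon)\le10D\varepsilon\le\eta/2$, which proves (5).

*Step 4: at least $4rD$ indices are bad.* Let $w(t)=\cos2\pi t-\cos(\pi/6)$. Then $|w|\le2$, and $w(u_y)\ge1/12$ for all $y$. Since $wp$ has degree less than $G$, its average over the grid is its constant coefficient. Thus

$$\frac1G\sum_iw(t_i)p(t_i)=\frac1{|S'|}\sum_{y\in S'}w(u_y)\ge\frac1{12}.$$

Since $|wp|\le6D$, at least $G/(144D)=4rD$ indices satisfy $w(t_i)p(t_i)\ge1/24$. For each such index, we find $U\succeq0$ with $\operatorname{tr}U\le1$ and $\langle U,P(t_i)\rangle<-\eta$. This shows that the index is bad.

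If $w(t_i)<0$, then $p(t_i)\le-1/48$. Apply (5) with $g=1$ and the matrix representing the function $1$.

Otherwise $|t_i|<1/12$ and $p(t_i)\ge1/48$. Take $j=4\Lambda i$, so that $Tt_i=j+1/2$. Dividing (2) by $T^2$ gives $U\succeq0$ such that

$$\langle U,V_y\rangle=(u_y-t_i)^2-\gamma\quad(y\in S),\qquad\operatorname{tr}U\le1.$$

Let $R$ be the Taylor polynomial of $\arcsin$ of order $\ell$, and put $\vartheta(u)=R(\sin2\pi u)/(2\pi)$. The Taylor coefficients of $\arcsin$ are nonnegative and sum to $\pi/2$. Hence $|\vartheta|\le1/4$ everywhere, and $|\vartheta(u)-u|\le2^{-\ell}\le1/N$ for $|u|\le1/12$.

The function $g(u)=(\vartheta(u)-t_i)^2-\gamma$ has degree at most $2\ell\le D$ and satisfies the hypotheses of Step 3. Also $g(t_i)\le-\gamma/2$. By (5),

$$\langle U,P(t_i)\rangle\le-\gamma/96+\eta/2<-\eta.$$

Steps 2 and 4 contradict each other, so (3) is false. □

### 3.2 Consequences for Inner Approximations

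Let $W$ be a nonzero integer matrix whose columns outside $B$ vanish. Let $\mathcal F_w\subseteq\mathcal F$ be the feasible region of the reformulation after the equations $Wx=w$ have been added to (BQP). By [26, Proposition 3.1], a cone with $s$ generators meets at most $s$ of the sets $\mathcal F_w$. The next theorem is the counterpart for semidefinite lifts.

**Theorem 3.1** *Given an instance of (BQP) and a matrix $W$ as above, let $\Lambda=\sum_{ij}|W_{ij}|$. For every inner approximation $\mathcal I$ of size $s$,*

$$|\{w:\mathcal F_w\cap\mathcal I\ne\emptyset\}|\le Cs^8\Lambda^{17}.$$

*Proof.* By Proposition 2.1, each such $w$ equals $Wx$ for some $x\in F$. It is therefore integral, with $\|w\|_1\le\Lambda$. For integral $a$ and $j$, put $z=W^Ta$ and

$$\varphi_{a,j}(Y)=z^TXz-(2j+1)z^Tx+j(j+1).$$

In (1), we have $Wd^l=0$. Consequently,

$$\varphi_{a,j}(Y)=\sum_k\alpha_k(a^TWx^k-j)(a^TWx^k-j-1).$$

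This function is nonnegative on $\mathcal F$ and equals $(a^Tw-j)(a^Tw-j-1)$ on $\mathcal F_w$. Choose one point in each nonempty set $\mathcal F_w\cap\mathcal I$. Proposition 2.2, applied to $\mathcal F\cap\mathcal I$, supplies the hypotheses of Proposition 3.1 with $r=s+1$. □

We say that $\mathcal I$ *reaches* $z\in\{0,1\}^B$ if some $Y\in\mathcal F\cap\mathcal I$ has $Y_{0j}=z_j$ for all $j\in B$. In that case, every $x^k$ in (1) satisfies $x^k_B=z$.

**Theorem 3.2** *For every instance of (BQP), an inner approximation of size $s$ reaches at most $Cs^{25}$ points of $\{0,1\}^B$.*

*Proof.* Let $S$ be the set of reached points, and assume that $|S|\ge2$. Choose $z^1,\dots,z^\rho\in S$ such that the vectors $[1;z^i]$ form a basis of the span of $\{[1;z]:z\in S\}$. Choose affine functions $h_i$ with $h_i(z^k)=\delta_{ik}$.

The linearization of $h_i(x_B)^2$ is nonnegative on $\mathcal F$. Proposition 2.2 therefore gives $U_i,V_k\in\mathcal S^{s+1}_+$ with $\langle U_i,V_k\rangle=\delta_{ik}$. Pick $v_i$ in the range of $V_i$ with $U_iv_i\ne0$. Since $U_iv_k=0$ for $k\ne i$, these vectors are linearly independent. Thus $\rho\le s+1$.

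It follows that at most $s+1$ coordinates in $B$ suffice to distinguish the points of $S$. Let $W$ select these coordinates. Distinct points of $S$ give distinct $w$ with $\mathcal F_w\cap\mathcal I\ne\emptyset$, and Theorem 3.1 applies with $\Lambda\le s+1$. □

Call $\mathcal I$ *exact* for an objective function if the optimal value over $\mathcal F\cap\mathcal I$ equals that of (BQP).

**Corollary 3.1** *Suppose that $F$ is bounded, and let $\mathcal I$ be an inner approximation of size $s$.*

*(i) If $\mathcal I$ is exact for every linear objective function, then $|\{x_B:x\in F\}|\le Cs^{25}$.*

*(ii) Suppose that each $x\in F$ is determined by $x_B$. There is a set $S\subseteq F$ with $|S|\le Cs^{25}$ such that, whenever $\mathcal I$ is exact for a quadratic objective function with a unique minimizer on $F$, that minimizer lies in $S$.*

*Proof.* The set $\mathcal F\cap\mathcal I$ is compact. If $\mathcal I$ is exact, this set contains a matrix for which all $x^k$ in (1) are minimizers. For (i), minimize the Hamming distance from $x_B$ to any given feasible assignment. This objective is linear up to a constant, so that assignment is reached. For (ii), let $S$ consist of the points of $F$ whose binary parts are reached. Both bounds follow from Theorem 3.2. □

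**Corollary 3.2** *For every $n$ and every nonempty $S\subseteq\{0,1\}^n$, the semidefinite extension complexity $s$ of $\operatorname{conv}\{xx^T:x\in S\}$ satisfies*

$$c\,|S|^{1/25}\le s\le|S|.$$

*Proof.* The upper bound uses one nonnegative weight per vertex. For the lower bound, consider the constraints $x+\bar x=\mathbf 1$, $x\in\{0,1\}^n$, $\bar x\ge0$. The polytope is affinely isomorphic to the convex hull of the matrices $[1;x;\mathbf 1-x][1;x;\mathbf 1-x]^T$, $x\in S$. The cone over this hull is an inner approximation of size $s+1$, and it reaches every point of $S$. □

For example, the quadratic versions of the spanning tree and Hamiltonian cycle polytopes of the complete graph on $m$ vertices have semidefinite extension complexity $2^{\Theta(m\log m)}$.

## 4 Error Bounds

We now consider two classes that appear in [26, Section 4.2.2]. Both have the constraints $x+\bar x=\mathbf 1$ and $x,\bar x\in\mathbb R^n_+$. For box-constrained programs $x$ is continuous, and for Max-Cut it is binary. After the substitution $u=2x-\mathbf 1$, Proposition 2.1 identifies $\mathcal F$ linearly with, respectively,

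$$\mathcal B_n=\operatorname{conv}\{[1;u][1;u]^T:u\in[-1,1]^n\},\qquad \mathcal K_n=\operatorname{conv}\{[1;u][1;u]^T:u\in\{\pm1\}^n\}.$$

An inner approximation has *relative error $\epsilon$* on the box if, for every quadratic function $f$, its optimal value is at most $f_{\min}+\epsilon(f_{\max}-f_{\min})$. Here the extrema are taken over the box. It has *ratio $\alpha$* for Max-Cut if, for all nonnegative weights $w_{ij}$, its feasible region contains a matrix $Y$ for which $\sum_{1\le i<j\le n}w_{ij}(1-Y_{ij})/2$ is at least $\alpha$ times the maximum cut weight.

Let $\epsilon^*(n,s)$ be the infimum of the relative errors, and $\alpha^*(n,s)$ the supremum of the ratios, over inner approximations of size $s$. The single point $Y=I$ already gives error $1$ and ratio $1/2$. Set

$$\lambda(n,s)=\ln\left(2+\frac n{\ln(s+1)}\right).$$

### 4.1 A Limit on the Gain

A random sign vector is *$t$-wise uniform* if any $t$ or fewer of its entries are independent and uniform. For a function $f$ of sign vectors, let $T_\rho f(\sigma)=\mathbb Ef(\sigma\circ\omega)$, where the entries of $\omega$ are independent signs with mean $\rho$. We use the following result.

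**Proposition 4.1 (Pelleriti and Pokutta [23, Main Theorem 1])** *There are absolute constants $c_1,c_2>0$ with the following property. Let $\phi$ and $\psi$ map two finite sets into $\{\pm1\}^M$, and suppose that each sends a uniform element to a $2d$-wise uniform vector, where $d\ge1$. For each $y$ in the domain of $\psi$, let $F_y$ be a polynomial of degree at most $d$. Suppose that*

$$F_y(\phi(x))=\langle U_x,V_y\rangle\in[0,1]\quad\text{for all }x,y,$$

*where $U_x,V_y\in\mathcal S^r_+$. If $\mathbb E_y(T_{\rho^2}F_y)(\psi(y))\le-\delta$ for some $0<\rho<1$ and $\delta>0$, then*

$$\delta\exp\big(c_1d(1-\rho)^{3/2}\big)\le c_2r^2.$$

We apply it to a sparse variant of the planted affine planes problem of Ghosh et al. [12]. Let $K$ be a perfect square, and let

$$k\ge2K^6,\qquad m=Kk,\qquad d=\lfloor k/K^6\rfloor.$$

Given $\iota:[m]\times[K]\to[k]$, signs $\sigma\in\{\pm1\}^{m\times K}$, and $[v;z]\in\mathbb R^{k+m}$, define

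$$\tau_j(v)^2=\frac1K\sum_{l=1}^Kv_{\iota(j,l)}^2,\qquad L_j(v)=\frac1{\sqrt K}\sum_{l=1}^K\sigma_{jl}v_{\iota(j,l)},$$

$$\Phi_\sigma(v,z)=\frac1m\sum_{j=1}^m\Big(\tau_j(v)^2-K^{1/3}\big(z_j-L_j(v)\big)^2\Big).$$

Call $\sigma$ *sound* if $\Phi_\sigma\le36/\ln K$ on $[-1,1]^{k+m}$.

We also need a *planted* distribution. Choose $v\in\{\pm1\}^k$ uniformly. Independently, choose $w_1,\dots,w_m$ uniformly from $\{w\in\{\pm1\}^K:|\mathbf 1^Tw|=\sqrt K\}$. Set

$$z_j=\mathbf 1^Tw_j/\sqrt K\in\{\pm1\},\qquad \psi_{jl}=w_{jl}v_{\iota(j,l)}.$$

Then $\Phi_\psi(v,z)=1$.

In the next lemma, the duality argument in (i) follows Austrin and Håstad [2]. Part (ii) is the standard use of pairwise uniform predicates on sparse random instances; see [4].

**Lemma 4.1** *If $K$ exceeds an absolute constant, then $\iota$ can be chosen so that:*

*(i) there is a $2d$-wise uniform distribution with rational probabilities supported on sound vectors;*

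*(ii) the planted vector $\psi$ is $2d$-wise uniform.*

*Proof.* We prove (i) for every $\iota$. Given $v\in[-1,1]^k$, round its entries away from zero to multiples of $K^{-1/2}$, obtaining $\tilde v$. Then $\tau_j(v)\le\tau_j(\tilde v)$ and $|L_j(v)-L_j(\tilde v)|\le1$. Hence, for $z\in[-1,1]^m$,

$$\Phi_\sigma(v,z)\le\frac1m\sum_j\Big(\tau_j(\tilde v)^2-K^{1/3}\,1_{\{L_j(\tilde v)\ge3\}}\Big).\tag{6}$$

Fix $\tilde v$ and let $\sigma$ be uniform. If $\tau_j(\tilde v)^2\ge18/\ln K$, the Berry–Esseen theorem gives, for a standard normal $g$ and large $K$,

$$\Pr[L_j(\tilde v)\ge3]\ge\Pr\Big[g\ge\sqrt{(\ln K)/2}\Big]-C\sqrt{(\ln K)/K}\ge K^{-1/3}.$$

Thus every summand in (6) has mean at most $18/\ln K$. The summands are independent, and each ranges over an interval of length $K^{1/3}$. Hoeffding's inequality and a union bound over $\tilde v$ give

$$\Pr[\sigma\text{ is not sound}]\le(2\sqrt K+1)^k\exp\left(-\frac{2m(18/\ln K)^2}{K^{2/3}}\right)\le e^{-k}.\tag{7}$$

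Associate with each sound $\sigma$ the vector of its nonconstant multilinear monomials of degree at most $2d$. If zero lies in the convex hull of these integer vectors, it is a rational convex combination of them, and (i) holds. Otherwise, some polynomial $f$ of degree at most $2d$ has mean zero and is positive at every sound vector.

Bonami's inequality [21, Chapter 9] states that $\mathbb Ef^4\le9^{2d}(\mathbb Ef^2)^2$. By the Cauchy–Schwarz and Hölder inequalities,

$$\Pr[f<0]\ge\frac{(\mathbb E|f|)^2}{4\,\mathbb Ef^2}\ge\frac{(\mathbb Ef^2)^2}{4\,\mathbb Ef^4}\ge\frac{9^{-2d}}4>e^{-k}.$$

This contradicts (7).

For (ii), note that each $w_j$ is 3-wise uniform. Its odd moments vanish by symmetry. Its pair correlations vanish by exchangeability and the identity $(\mathbf 1^Tw_j)^2=K$.

Consider a set of $t\ge1$ positions $(j,l)$. The product of the corresponding entries of $\psi$ has mean zero unless both of the following hold:

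- Each row $j$ contains either none or at least four of the positions.
- Each value of $\iota$ occurs an even number of times on the positions.

For $t\le2d$, the first condition requires $t\ge4$, and the number of sets satisfying it is at most

$$\binom m{\lfloor t/4\rfloor}\binom{K\lfloor t/4\rfloor}t\le(4em/t)^{t/4}K^t.$$

Choose the values of $\iota$ independently and uniformly. Counting pairings shows that the second condition has probability at most $(t/k)^{t/2}$. The expected number of nonempty sets of at most $2d$ positions satisfying both conditions is therefore at most

$$\sum_{t=4}^{2d}(4eK^5t/k)^{t/4}\le\sum_{t\ge4}(8e/K)^{t/4}<1.$$

Some choice of $\iota$ has no such set. □

The next proposition limits how well a small subset of the moment body of the box can correlate with the vertices.

**Proposition 4.2** *Let $n\ge2$, and let $\mathcal C\subseteq\operatorname{conv}\{uu^T:u\in[-1,1]^n\}$ have a lift of size $s$. Choose any $X(x)\in\mathcal C$ for each $x\in\{\pm1\}^n$. Then, for uniform $x$,*

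$$\mathbb E\,x^TX(x)x\le Cn^2/\lambda(n,s).$$

*Proof.* The left side is at most $n^2$, so we may assume that $n/\ln(s+1)$ exceeds a large absolute constant. Let $K$ be the largest perfect square with $K^{10}\le n/\ln(s+1)$. Take $k=\lfloor n/(K(K+1))\rfloor$, and choose $\iota$ by Lemma 4.1. Then $d\ge n/(4K^8)\ge2$ and $\ln K\ge c\lambda(n,s)$.

Let $\beta$ be the average of $\mathbb E[x_ix_jX(x)_{ij}]$ over $i\ne j$. We have $\beta\le1$ and $\mathbb E\,x^TX(x)x\le\beta n(n-1)+n$. Since $\lambda(n,s)\le Cn$, it suffices to show that $\beta<37/\ln K$. Suppose otherwise.

Let $J$ be an $n\times(k+m)$ matrix whose columns are the indicator vectors of disjoint sets of size $K$. For $\xi\in\{\pm1\}^{k+m}$, let $\hat\xi$ be $J\xi$ with its zero entries replaced by ones. For a signed permutation matrix $\Pi$, define

$$\Gamma_\Pi(X)=K^{-2}J^T\Pi^TX\Pi J.$$

This linear map sends $\mathcal C$ into $\operatorname{conv}\{\zeta\zeta^T:\zeta\in[-1,1]^{k+m}\}$.

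Let $\Pi$ be uniform, with underlying permutation $\pi$. Then $x=\Pi\hat\xi$ and $\pi$ are independent and uniform, and

$$(\Pi^TX(x)\Pi)_{ij}=\hat\xi_i\hat\xi_j\,x_{\pi(i)}x_{\pi(j)}X(x)_{\pi(i)\pi(j)}.$$

It follows that

$$\mathbb E_\Pi\,\Gamma_\Pi(X(\Pi\hat\xi))=\beta\xi\xi^T+\frac{\beta'}KI,\tag{8}$$

where $\beta'=\mathbb E\operatorname{tr}X(x)/n-\beta\in[-1,1]$.

Let $Q_\sigma$ be the symmetric matrix of the quadratic form $\Phi_\sigma$. For a planted outcome $y=(v,w_1,\dots,w_m)$, put $\xi=[v;z]$ and

$$F_y(\sigma)=K^{-2}\left(\frac{36}{\ln K}-\big\langle Q_\sigma,\Gamma_\Pi(X(\Pi\hat\xi))\big\rangle\right).$$

This polynomial has degree at most two in $\sigma$. For sound $\sigma$, its value lies in $[0,1]$, because $\Phi_\sigma\ge-K^{1/3}(1+\sqrt K)^2$ on the box. For fixed $\Pi$ and sound $\sigma$, it is the value at $X(\Pi\hat\xi)$ of an affine function that is nonnegative on $\mathcal C$. By Proposition 2.2, these values have a factorization of order $s+1$.

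Take $\rho^2=1-1/K$ and $\sigma=\psi\circ\omega$, where $\omega$ has independent entries with mean $\rho^2$. Then

$$z_j-L_j(v)=K^{-1/2}\sum_lw_{jl}(1-\omega_{jl})$$

has second moment $(1-\rho^2)^2+1-\rho^4=2/K$. Moreover, $\sigma$ is pairwise uniform. Therefore

$$\mathbb E\,\Phi_\sigma(\xi)=1-2K^{-2/3},\qquad\mathbb E\operatorname{tr}Q_\sigma=1-2K^{1/3}.$$

By (8), some fixed $\Pi$ satisfies

$$\mathbb E_y(T_{\rho^2}F_y)(\psi)\le K^{-2}\left(\frac{36}{\ln K}-\beta+4K^{-2/3}\right)\le-K^{-3}.$$

Apply Proposition 4.1, with $\phi$ listing sound vectors with the multiplicities given by Lemma 4.1(i). Since $1-\rho\ge1/(2K)$, we have

$$d(1-\rho)^{3/2}\ge cnK^{-19/2}\ge c\sqrt K\ln(s+1).$$

Thus $(s+1)^{c\sqrt K}\le c_2K^3(s+1)^2$. As $s+1\ge2$, this is false once $K$ exceeds an absolute constant. □

### 4.2 A Matching Construction

We shrink an outer relaxation toward the identity until it fits inside $\mathcal K_n$. Rounding the coordinates of $u\in[-1,1]^n$ independently to signs with the same means shows that

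$$Y\in\mathcal B_n\quad\Longrightarrow\quad I+\operatorname{off}(Y)\in\mathcal K_n.\tag{9}$$

The next lemma combines truncated Gaussian rounding [9, 20] with a sine transformation of the kind used by Krivine [17].

**Lemma 4.2** *Let $\theta\ge1$, and let $\Sigma\in\mathcal S^n_+$ satisfy $\|\Sigma\|\le\theta$ and $\Sigma_{ii}\le1$ for all $i$. Then*

$$I+\frac{0\oplus\operatorname{off}(\Sigma)}{4+4\ln(\theta+1)}\in\mathcal K_n.$$

*Proof.* The matrix $R=I+\operatorname{off}(\Sigma)$ has unit diagonal and satisfies $0\preceq R\preceq(\theta+1)I$. By the Schur product theorem, its entrywise powers $R^{\circ k}$, $k\ge1$, satisfy the same bounds.

Let $g$ be a centered Gaussian vector with covariance $R$. Put $\tau=\sqrt{2\ln(\theta+1)}$, and let $h$ be truncation to $[-\tau,\tau]$, applied entrywise. If $h_k$ are its coefficients in the orthonormal Hermite basis, then

$$\mathbb E\,h(g)h(g)^T=h_1^2R+N,\qquad N=\sum_{k\ge2}h_k^2R^{\circ k}.$$

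Here $h_1=\Pr[|g_1|\le\tau]\ge3/4$, and

$$\sum_{k\ge2}h_k^2\le\mathbb E(h(g_1)-g_1)^2\le e^{-\tau^2/2}=\frac1{\theta+1}.$$

Hence $0\preceq N\preceq I$. Applying (9) to the moments of $h(g)/\tau$ gives

$$Y_1=I+\tau^{-2}\big(0\oplus\operatorname{off}(h_1^2\Sigma+N)\big)\in\mathcal K_n.$$

To cancel $N$, put $E=-\operatorname{off}(N)/2$, so that $\|E\|\le1/2$. Since $\|E^{\circ k}\|\le\|E\|^k$, the entrywise sine of $\pi E/2$ has norm at most $\sinh(\pi/4)<1$. Adding $I$ to it gives a covariance matrix. By the arcsine formula, the signs of a centered Gaussian vector with this covariance have second moment matrix $I+E$. Thus $Y_2=I+(0\oplus E)\in\mathcal K_n$.

Finally,

$$\frac{\tau^2Y_1+2Y_2}{\tau^2+2}=I+\frac{h_1^2}{\tau^2+2}\big(0\oplus\operatorname{off}(\Sigma)\big).$$

Since $h_1^2\ge1/2$ and $I\in\mathcal K_n$, the assertion follows by convexity. □

To make $\theta$ small, we condition on a few variables, as in Barak, Raghavendra, and Steurer [3]. The operator norm estimate below is a discrete analogue of Eldan's covariance bound [10].

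**Proposition 4.3** *For $0\le t\le n-1$, there is a compact set $\mathcal R_t$ with a lift of size $(n+1)\sum_{j\le t}\binom nj2^j$ such that*

$$\mathcal K_n\subseteq\mathcal R_t,\qquad I+\beta_t(\mathcal R_t-I)\subseteq\mathcal K_n,\qquad \beta_t=\frac1{5+4\ln(1+n/(t+1))}.$$

*Proof.* For every assignment $\alpha$ of signs to at most $t$ variables, introduce $Z^\alpha\in\mathcal S^{n+1}_+$. Impose $Z^\emptyset_{00}=1$ and the following equations:

- $Z^\alpha_{ii}=Z^\alpha_{00}$ for all $i$.
- $Z^\alpha_{0i}=\alpha_iZ^\alpha_{00}$ if $i$ is assigned.
- $Z^\alpha=Z^{\alpha,i\mapsto1}+Z^{\alpha,i\mapsto-1}$ if $i$ is unassigned and $|\alpha|<t$.

Let $\mathcal R_t$ be the set of feasible matrices $Z^\emptyset$. It is compact because all the variables are bounded. It contains $[1;u][1;u]^T$ for each sign vector $u$: take $Z^\alpha$ equal to this matrix when $u$ extends $\alpha$, and zero otherwise.

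Fix a feasible family. Whenever $Z^\alpha_{00}>0$, write

$$Z^\alpha/Z^\alpha_{00}=[1;\mu^\alpha][1;\mu^\alpha]^T+(0\oplus\Sigma^\alpha).$$

Then $\mu^\alpha\in[-1,1]^n$, $\Sigma^\alpha\succeq0$, and $\Sigma^\alpha_{ii}\le1$. The columns of $\Sigma^\alpha$ at assigned indices vanish.

Starting from $\alpha=\emptyset$, perform $t$ random steps. At each step, choose $i\in[n]$ uniformly. If $i$ is assigned, set $\alpha'=\alpha$. Otherwise, extend $\alpha$ at $i$, choosing each extension $\alpha'$ with probability $Z^{\alpha'}_{00}/Z^\alpha_{00}$. The normalized matrices form a martingale. Hence, given $\alpha$ and $i$,

$$\Sigma^\alpha=\mathbb E\,\Sigma^{\alpha'}+\Omega,$$

where $\Omega$ is the covariance matrix of $\mu^{\alpha'}$.

The $i$th column of $\Sigma^{\alpha'}$ is zero, so $\Omega$ and $\Sigma^\alpha$ have the same $i$th column $\zeta$. Since $\Omega\succeq0$ and $\Omega_{ii}\le1$, we have $\Omega\succeq\zeta\zeta^T$. Let $\bar\Sigma_j$ be the expectation of $\Sigma^\alpha$ after $j$ steps. Averaging over $i$ and $\alpha$, and using $\mathbb E[\Sigma^2]\succeq(\mathbb E\Sigma)^2$, gives

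$$\bar\Sigma_{j+1}\preceq\bar\Sigma_j-\bar\Sigma_j^2/n.$$

Now $\|\bar\Sigma_0\|\le n$, and $z-z^2/n\le z/(1+z/n)$ for $z\ge0$. Induction yields $\|\bar\Sigma_t\|\le\theta:=n/(t+1)$.

By the martingale property, $Z^\emptyset=Y+(0\oplus\bar\Sigma_t)$ with $Y\in\mathcal B_n$. Put $\kappa=4+4\ln(\theta+1)$. Combine the matrix in (9) and the matrix given by Lemma 4.2 for $\bar\Sigma_t$, with weights $1/(1+\kappa)$ and $\kappa/(1+\kappa)$. The result is $I+\beta_t(Z^\emptyset-I)$, which therefore belongs to $\mathcal K_n$. □

### 4.3 Max-Cut and Box-Constrained Quadratic Programs

**Theorem 4.1** *There are absolute constants $c,C>0$ such that, for all $n\ge2$ and $s\ge5n$,*

$$\frac12+\frac c{\lambda(n,s)}\le\alpha^*(n,s)\le\frac12+\frac C{\lambda(n,s)},$$

$$1-\frac C{\lambda(n,s)}\le\epsilon^*(n,s)\le1-\frac c{\lambda(n,s)}.$$

*The two inequalities involving $C$ hold for every $s\ge1$.*

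*Proof.* We first prove the inequalities involving $C$. Given an inner approximation of size $s$, apply Proposition 4.2 to the lower right $n\times n$ blocks of its feasible matrices, in the coordinates $u$.

For $x\in\{\pm1\}^n$, the function $f(u)=-(x^Tu)^2$ has minimum $-n^2$ and maximum $0$ on the box. Relative error $\epsilon$ gives a feasible block $X(x)$ with $x^TX(x)x\ge(1-\epsilon)n^2$. Hence $1-\epsilon\le C/\lambda(n,s)$.

For Max-Cut, let $S=\{i:x_i=1\}$. Give weight one to the edges between $S$ and its complement, and weight zero to all others. Ratio $\alpha$ gives a feasible block $X=X(x)$ with

$$-\sum_{i\in S,\,j\notin S}X_{ij}\ge(2\alpha-1)|S|(n-|S|).$$

Since $X\succeq0$,

$$x^TXx=\mathbf 1^TX\mathbf 1-4\sum_{i\in S,\,j\notin S}X_{ij}\ge4(2\alpha-1)|S|(n-|S|).$$

The last expression has mean $(2\alpha-1)n(n-1)$. Hence $2\alpha-1\le C/\lambda(n,s)$.

For the constructions, let

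$$s_t=2n+1+(n+1)\sum_{j\le t}\binom nj2^j.$$

Since $s_0=3n+2\le s$, there is a largest $t\le n-1$ with $s_t\le s$. Put $\theta=n/(t+1)$. Either $\theta=1$, or

$$s+1\le s_{t+1}\le(3n+2)(2e\theta)^{t+1}\le(2e\theta)^{2(t+1)}.$$

The last step uses $(2e\theta)^{t+1}\ge2en$. In the second case, $n/\ln(s+1)\ge\theta/(2\ln(2e\theta))$. In both cases, $\beta:=\beta_t\ge c/\lambda(n,s)$.

Let $\mathcal C=I+\beta(\mathcal R_t-I)\subseteq\mathcal K_n$. It contains $(1-\beta)I+\beta Y^*$, where $Y^*$ represents a maximum cut. The value at $I$ is half the total weight. Thus $\mathcal C$ has ratio at least $(1+\beta)/2$.

For the box, let $\mathcal D$ consist of the diagonal matrices $Y$ with $Y_{00}=1$ and $0\le Y_{ii}\le1$. This subset of $\mathcal B_n$ has a lift of size $2n$. For $Y\in\mathcal B_n$, relation (9) gives $I+\beta\operatorname{off}(Y)\in\mathcal C$. Also $I+\beta(Y-\operatorname{off}(Y)-I)\in\mathcal D$. Averaging these two matrices yields

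$$I+\tfrac\beta2(Y-I)\in\tfrac12(\mathcal C+\mathcal D)\subseteq\mathcal B_n.$$

The linearized objective is at most $f_{\max}$ at $I$. Taking $Y$ optimal shows that $\frac12(\mathcal C+\mathcal D)$ has relative error at most $1-\beta/2$.

By Section 2, the cones over both sets are inner approximations of size at most $s_t\le s$. □

The same argument determines how closely semidefinite formulations approximate the cut polytope under dilation.

**Corollary 4.1** *Let $n\ge2$ and $s\ge5n$. The infimum of all $\kappa\ge1$ for which some set $\mathcal R$ with a lift of size $s$ satisfies*

$$\mathcal K_n\subseteq\mathcal R\subseteq I+\kappa(\mathcal K_n-I)$$

*is $\Theta(\lambda(n,s))$.*

*Proof.* The set $\mathcal R_t$ chosen above gives the upper bound. For the lower bound, apply Proposition 4.2 to the lower right blocks of $I+(\mathcal R-I)/\kappa$, with $X(x)=I+(xx^T-I)/\kappa$. Then $x^TX(x)x\ge n^2/\kappa$. □

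## 5 Concluding Remarks

The sampling interpretation in [26] persists, up to a polynomial, when semidefinite constraints and auxiliary variables are allowed: an inner approximation of size $s$ reaches only $s^{O(1)}$ binary assignments. For Max-Cut and box-constrained programs, shrinking the basic semidefinite relaxation gives a gain of order $1/\log n$ over the trivial guarantee. By Theorem 4.1, for any fixed $\delta>0$, allowing size up to $\exp(n^{1-\delta})$ improves this gain by at most a constant factor.

We have not optimized the exponent $25$, and we do not know whether the number of reached assignments is always at most $s\cdot n^{O(1)}$. Our lower bounds concern cones fixed before the objective function is known. They do not apply to adaptive schemes, such as those in [7, 15], that refine the cone using the objective.

## References

[1] N. Alon, K. Makarychev, Y. Makarychev, and A. Naor. Quadratic forms on graphs. *Inventiones Mathematicae*, 163:499–522, 2006.

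[2] P. Austrin and J. Håstad. Randomly supported independence and resistance. *SIAM Journal on Computing*, 40:1–27, 2011.

[3] B. Barak, P. Raghavendra, and D. Steurer. Rounding semidefinite programming hierarchies via global correlation. In *Proceedings of FOCS*, 2011.

[4] S. Benabbas, K. Georgiou, A. Magen, and M. Tulsiani. SDP gaps from pairwise independence. *Theory of Computing*, 8:269–289, 2012.

[5] M. Bodirsky, M. Kummer, and A. Thom. Spectrahedral shadows and completely positive maps on real closed fields. arXiv:2206.06312, 2022.

[6] E. Boros and P. L. Hammer. Cut-polytopes, Boolean quadric polytopes and nonnegative quadratic pseudo-Boolean functions. *Mathematics of Operations Research*, 18:245–253, 1993.

[7] S. Bundfuss and M. Dür. An adaptive linear approximation algorithm for copositive programs. *SIAM Journal on Optimization*, 20:30–53, 2009.

[8] S. Burer. On the copositive representation of binary and continuous nonconvex quadratic programs. *Mathematical Programming*, 120:479–495, 2009.

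[9] M. Charikar and A. Wirth. Maximizing quadratic programs: extending Grothendieck's inequality. In *Proceedings of FOCS*, 2004.

[10] R. Eldan. Taming correlations through entropy-efficient measure decompositions with applications to mean-field approximation. *Probability Theory and Related Fields*, 176:737–755, 2020.

[11] S. Fiorini, S. Massar, S. Pokutta, H. R. Tiwary, and R. de Wolf. Exponential lower bounds for polytopes in combinatorial optimization. *Journal of the ACM*, 62(2), Article 17, 2015.

[12] M. Ghosh, F. G. Jeronimo, C. Jones, A. Potechin, and G. Rajendran. Sum-of-squares lower bounds for Sherrington–Kirkpatrick via planted affine planes. In *Proceedings of FOCS*, 2020.

[13] M. X. Goemans and D. P. Williamson. Improved approximation algorithms for maximum cut and satisfiability problems using semidefinite programming. *Journal of the ACM*, 42:1115–1145, 1995.

[14] J. Gouveia, P. A. Parrilo, and R. R. Thomas. Lifts of convex sets and cone factorizations. *Mathematics of Operations Research*, 38:248–264, 2013.

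[15] J. Gouveia, T. K. Pong, and M. Saee. Inner approximating the completely positive cone via the cone of scaled diagonally dominant matrices. arXiv:1807.00379, 2018.

[16] P. K. Kothari and A. D. Lin. Exponential lower bounds on semidefinite programming relaxations for CSPs. arXiv:2612.02300, 2026.

[17] J.-L. Krivine. Constantes de Grothendieck et fonctions de type positif sur les sphères. *Advances in Mathematics*, 31:16–30, 1979.

[18] J. B. Lasserre. New approximations for the cone of copositive matrices and its dual. *Mathematical Programming*, 144:265–276, 2014.

[19] J. R. Lee, P. Raghavendra, and D. Steurer. Lower bounds on the size of semidefinite programming relaxations. In *Proceedings of STOC*, 2015.

[20] A. Nemirovski, C. Roos, and T. Terlaky. On maximization of quadratic form over intersection of ellipsoids with common center. *Mathematical Programming*, 86:463–473, 1999.

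[21] R. O'Donnell. *Analysis of Boolean Functions*. Cambridge University Press, 2014.

[22] OpenAI. Exponential PSD rank of positively shifted matching matrices. Preprint, github.com/openai/math, October 2026.

[23] N. Pelleriti and S. Pokutta. Exponential lower bounds for linear and semidefinite formulations and their approximations via bounded independence. arXiv:2612.35578, 2026.

[24] Y. Ye. Approximating quadratic programming with bound and quadratic constraints. *Mathematical Programming*, 84:219–226, 1999.

[25] E. A. Yıldırım. On the accuracy of uniform polyhedral approximations of the copositive cone. *Optimization Methods and Software*, 27:155–173, 2012.

[26] E. A. Yıldırım. Inner approximations of completely positive reformulations of mixed binary quadratic programs: a unified analysis. Preprint version of April 7, 2016.
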